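\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\sP{{\mathscr P}}
\def\sK{{\mathscr K}}
\def\cV{{\mathcal V}}
\def\cU{{\mathcal U}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{\bf How much of the distribution must a Lyapunov function contain? A converse theorem and lower bounds for Lipschitz stochastic McKean-Vlasov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Hu, Gao and Yuan stabilize stochastic McKean-Vlasov equations (SMVEs) from discrete-time observations, assuming a Lyapunov function that may depend on the distribution. We ask how many integrals against the distribution such a function needs, when each integrand may depend on the preceding integrals. Consider an SMVE in $\mR^d$ with Lipschitz constant one, and suppose that the root mean square of every square-integrable solution is halved at a fixed time $T\geq1$. We prove that their Lyapunov condition then holds away from the equilibrium, with a function of at most $C_de^{CdT}$ integrals. For large $T$ we construct equations that require $e^{cdT}$ integrals, even if no regularity is imposed. In dimension three, $e^{cT}$ integrals can be necessary although the coefficients contain only three expectations. A final example shows that exponential decay of each individual solution does not suffice for any finite bound.
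\end{abstract}

\noindent AMS Subject Classification (2020): 60H10; 93D30; 93E15

\noindent Keywords: McKean-Vlasov; Feedback control; Converse Lyapunov theorem; Mean square stability; Lower bound.

\section{Introduction}

A stochastic McKean-Vlasov equation (SMVE) describes a typical member of a large interacting population. When the state and its distribution are measured only at the times $0,\delta,2\delta,\dots$, a feedback $u$ leads to
\begin{equation}\label{sampled}
\dif x(t)=\big(f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big)\dif t+g(x(t),\mu_t)\dif B(t),
\end{equation}
where $\sigma_t=\lfloor t/\delta\rfloor\delta$ and $\mu_t$ is the law of $x(t)$. Following the approach of Mao \cite{M}, Wu, Hu, Gao and Yuan \cite{WHGY} obtain exponential stability in mean square of \eqref{sampled} for small $\delta$. Their main assumption, (H2), is that the continuously observed system
\begin{equation}\label{cont}
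\dif y(t)=b(y(t),\rho_t)\dif t+g(y(t),\rho_t)\dif B(t),\qquad b=f+u,\quad \rho_t=\text{law of }y(t),
\end{equation}
has a Lyapunov function $V(x,\mu)$. They regard the dependence of $V$ on $\mu$ as essential. However, the decay in (H2) concerns only $\int V(x,\mu)\mu(\dif x)$, and in their example this is twice the second moment. Two questions therefore decide how far the criterion can be improved. Does (H2) miss any stable systems? And how much of $\mu$ must $V$ contain?

Distribution-dependent Lyapunov functions also appear in Hammersley, \v{S}i\v{s}ka and Szpruch \cite{HSS}, Ding and Qiao \cite{DQ}, and Liu and Ma \cite{LM}. Later stability results for SMVEs include \cite{CLY,LGYG}. These works give sufficient conditions. The classical converse theorem for stochastic differential equations (SDEs) \cite[Chapter 5]{Kh} requires twice differentiable coefficients and has no dependence on the law. Its natural analogue, $\rho_0\mapsto\int_0^T\mE|y(t)|^2\dif t$, depends in general on the whole law and need not be differentiable. For switched linear systems, it is known that the complexity of Lyapunov functions cannot be bounded in terms of the dimension \cite{AJ,MBC}. We know of no earlier differentiable converse theorem for Lipschitz SMVEs, and of no bound on the number of integrals.

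We call that number the \emph{rank} (Definition \ref{rank}). Normalize the Lipschitz constant to one, and suppose that $(\mE|y(T)|^2)^{1/2}\le\frac12(\mE|y(0)|^2)^{1/2}$ for some $T\ge1$ and all square-integrable initial laws. Under these assumptions we prove the following.
\begin{itemize}
\item Condition (H2) always holds, with a function of rank at most $C_de^{CdT}$ (Theorem \ref{upper}). As in \cite{Kh}, derivatives are required only away from the equilibrium. The noise may be degenerate.
\item The exponent $dT$ has the right order. For every $d$ and all large $T$, there is an equation for which every strictly decreasing functional has rank at least $e^{cdT}$ (Theorem \ref{lower}).
\item A large rank need not come from complicated coefficients. For $d=3$ and large $T$, rank $e^{cT}$ can be necessary when $b$ and $g$ contain only three expectations of Lipschitz functions (Theorem \ref{three}).
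\end{itemize}
The absolute constants $c$ and $C$ are not matched. The rank counts single integrals, and the lower bounds do not cover general multiple integrals against $\mu\otimes\dots\otimes\mu$.

Several ideas in the proofs are borrowed. We obtain smooth supersolutions by inf-convolution and Krylov's shaking of the coefficients \cite{Kr}. We mollify the value function of an enlarged differential inclusion, as in \cite{CLS,TP}. Regularization of functions of a measure through finitely many coordinates is used in mean field control \cite{CDe,DDJ}. The first lower bound uses the Richter--Tchakaloff theorem \cite{BT}.

Section 2 contains the notation and the assumptions. The converse theorem is proved in Section 3. Section 4 gives the lower bounds, followed by an example showing that a uniform halving time is needed.

\section{Preliminaries}

\subsection{Notations}
The Brownian motion $B$ may have any finite dimension, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. Let $\sP_2$ be the set of probability measures on $\mR^d$ with finite second moment, and let $W_p$ be the Wasserstein distance. We write
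\[
\mu(F)=\int F\dif\mu,\qquad \|\mu\|=\mu(|\cdot|^2)^{1/2},\qquad \sP_2^*=\sP_2\setminus\{\delta_0\}.
\]
The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. The letter $K$ denotes a constant of the form $C_de^{CT}$. All of them may change from line to line.

\subsection{The assumptions}
\begin{itemize}
\item[(H1)] $b(0,\delta_0)=0$, $g(0,\delta_0)=0$, and
\[
|b(x,\mu)-b(y,\nu)|\vee|g(x,\mu)-g(y,\nu)|\le|x-y|+W_2(\mu,\nu).
\]
\item[(S)] For a given $T\ge1$, the solutions of \eqref{cont} satisfy $\|\rho_T\|\le\frac12\|\rho_0\|$ for all $\rho_0\in\sP_2$.
\end{itemize}
Under (H1), equation \eqref{cont} is well posed. The constant one is a choice of time unit. If the Lipschitz constant is $L\ge1$, then $(b/L^2,g/L)$ satisfies (H1) and has the flow $\rho_{t/L^2}$. Condition (S) holds for some $T$ exactly when $\|\rho_t\|^2\le Me^{-\alpha t}\|\rho_0\|^2$ with $M,\alpha>0$ independent of $\rho_0$.

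Put $A_\mu F(x)=b(x,\mu)\cdot\nabla F(x)+\frac12{\rm tr}\big(gg^{\top}(x,\mu)D^2F(x)\big)$. For a functional $\cV$ with Lions derivative $\partial_\mu\cV$, put
\[
L\cV(\mu)=\int\Big(b(y,\mu)\cdot\partial_\mu\cV(\mu)(y)+\tfrac12{\rm tr}\big(gg^{\top}(y,\mu)\partial_y\partial_\mu\cV(\mu)(y)\big)\Big)\mu(\dif y).
\]
For $V(x,\mu)=\cV(\mu)$, the Lyapunov hypotheses of the exponential stability theorem in \cite{WHGY} take the following form.
\begin{itemize}
\item[(H2)] There are $c_1,c_2,\lambda_2,\gamma_1>0$ such that $c_1\|\mu\|^2\le\cV(\mu)\le c_2\|\mu\|^2$ and
\[
L\cV(\mu)+\lambda_2\int|\partial_\mu\cV(\mu)(y)|^2\mu(\dif y)\le-\gamma_1\cV(\mu).
\]
\end{itemize}
We require this, and the continuity of $\partial_\mu\cV$ and $\partial_y\partial_\mu\cV$, on $\sP_2^*$. In \cite{WHGY} the derivatives are assumed continuous at $\delta_0$ as well.

\subsection{The rank of a functional}
\begin{defn}\label{rank}
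A functional $\cV:\sP_2^*\to\mR$ has \emph{rank at most $k$} if $\cV=U(\theta_1,\dots,\theta_k)$, where
\[
\theta_j(\mu)=\int\varphi_j\big(x,\theta_1(\mu),\dots,\theta_{j-1}(\mu)\big)\mu(\dif x).
\]
Here $U$ is arbitrary, each $\varphi_j$ is Borel in $x$, and the integrals converge absolutely. We call $\cV$ \emph{strict} if $\cV(\rho_t)<\cV(\rho_0)$ for all $t>0$ and $\rho_0\in\sP_2^*$.
\end{defn}

If $V(x,\mu)=v(x,\mu(\varphi_1),\dots,\mu(\varphi_k))$, then $\cV(\mu)=\int V(x,\mu)\mu(\dif x)$ has rank at most $k+1$. In particular, a function $V(x)$ of the state alone gives rank at most one. Through It\^o's formula, the Lyapunov hypotheses of \cite{WHGY} give $0<\cV(\rho_t)\le e^{-\gamma_1t}\cV(\rho_0)$, so this $\cV$ is strict.

By (H1), the function
\[
G_0(\mu):=\frac{\mu(A_\mu|\cdot|^2)}{2\|\mu\|^2}
\]
satisfies $|G_0|\le4$. Since $\frac{\dif}{\dif t}\log\|\rho_t\|=G_0(\rho_t)$, the flow preserves $\sP_2^*$. In Section 3 we use only integrals $\theta(\mu)=\mu(\varphi(\cdot,\|\mu\|))$ with $\varphi(x,r)$ smooth on $\mR^d\times(0,\infty)$. Locally uniformly in $r$, the Hessian $D_x^2\varphi$ will be bounded and $\partial_r\varphi$ will have quadratic growth. For these, with $r=\|\mu\|$,
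\begin{equation}\label{chain}
\partial_\mu\theta(\mu)(y)=\nabla_x\varphi(y,r)+\frac yr\,\mu(\partial_r\varphi),\qquad
L\theta(\mu)=\mu(A_\mu\varphi)+rG_0(\mu)\,\mu(\partial_r\varphi).
\end{equation}
The ordinary It\^o formula gives $\frac{\dif}{\dif t}\theta(\rho_t)=L\theta(\rho_t)$.

\section{Lyapunov functions of finite rank}

Throughout this section (H1) and (S) hold. The Lyapunov functional will have two main parts. One decreases rapidly when a noticeable share of the second moment lies far out in the tail. The other is a function of finitely many integrals of the normalized law, and it decreases at all remaining laws.

Fix $s\in\{0,1\}$. Set $\br{x}=(s^2+|x|^2)^{1/2}$ and
\[
[F]_n=\max_{0\le j\le n}\ \sup_{\br x>0}\br{x}^{j-2}|D^jF(x)|.
\]
For $n=1$ we allow locally Lipschitz $F$ and take the essential supremum.

Let $\Xi$ be a random $d\times(d+1)$ matrix with a smooth radial density supported in $\{|\Xi|\le1\}$. For $0<\ell\le1$ define
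\[
S_\ell F(x)=\mE F\big(x+\ell\,\Xi(x,s)\big).
\]
By rotation invariance, $\Xi(x,s)$ has the law of $\br x$ times the first column of $\Xi$. This column has a smooth density $q$ supported in the unit ball. Hence $S_\ell$ has the kernel $(\ell\br x)^{-d}q((y-x)/(\ell\br x))$. It follows that $S_\ell F$ is smooth where $\br x>0$, and that
\begin{equation}\label{smooth}
[S_\ell F]_4\le C_d\ell^{-4}[F]_0,\qquad [S_\ell F-F]_0\le2\ell[F]_1 .
\end{equation}

The first lemma replaces the smooth solutions of the Kolmogorov equation, which need not exist for Lipschitz coefficients.

\begin{lem}\label{super}
Let $\tau\le T$ and $0<\ell\le1$. Let $\beta(t,x),\Gamma(t,x)$ be piecewise constant in $t$ and $1$-Lipschitz in $x$, with $|\beta(t,0)|,|\Gamma(t,0)|\le s$. Let $P_{t,t'}$ be the transition operators of $\dif X=\beta\dif t+\Gamma\dif B$. If $[F]_1\le1$, there is a Borel function $\psi_t(x)$, smooth in $x$ where $\br x>0$, such that for $0\le t\le t'\le\tau$
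\[
[\psi_t]_4\le K\ell^{-4},\qquad[\psi_t-P_{t,\tau}F]_0\le K\ell,\qquad
P_{t,t'}\psi_{t'}\le\psi_t+K\ell(t'-t)\br{\cdot}^2 .
\]
If $F\ge0$, then $\psi_t\ge0$.
\end{lem}

\begin{proof}
Put $p_t=P_{t,\tau}F$. The usual second moment estimates give $[p_t]_0\le K$ and
\[
|p_t(x)-p_t(y)|\le K_0(\br y+|x-y|)|x-y|,\qquad K_0=Ce^{CT}.
\]
Define
\[
N_t=2K_0\ell^{-1}e^{5(\tau-t)},\qquad w_t(y)=\inf_x\{p_t(x)+N_t|x-y|^2\},\qquad\psi_t=S_\ell w_t .
\]
The function $w$ is upper semicontinuous in $(t,y)$, and it is nonnegative if $F$ is. Since $N_t-K_0\ge K_0/\ell$, minimizing over $|x-y|$ gives $p_t-K_0\ell\br\cdot^2\le w_t\le p_t$. The first two estimates now follow from \eqref{smooth}.

For the third, fix $x,z$ and a value of $\Xi$. Let $X$ and $Z$ solve the SDE from $x$ and $z$ at time $t$, with the same Brownian motion. The process $Y=Z+\ell\,\Xi(Z,s)$ is an affine image of $Z$. Its drift and diffusion coefficients differ from $\beta(\cdot,Y)$ and $\Gamma(\cdot,Y)$ by at most $3\ell\br Z$. Therefore
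\[
\frac{\dif}{\dif r}\mE|X_r-Y_r|^2\le5\,\mE|X_r-Y_r|^2+27\ell^2\,\mE\br{Z_r}^2 .
\]
Since $N_r'=-5N_r$ and $N_r\le K/\ell$, we obtain
\begin{align*}
\mE w_{t'}(Y_{t'})&\le\mE p_{t'}(X_{t'})+N_{t'}\mE|X_{t'}-Y_{t'}|^2\\
&\le p_t(x)+N_t|x-Y_t|^2+K\ell(t'-t)\br z^2 .
\end{align*}
Take the infimum over $x$, and then average over $\Xi$.
\end{proof}

A particle far out in the tail hardly feels the law. The next lemma turns this into an estimate. For an integer $J\ge1$ write
\[
{\rm Tail}_J(\mu)=\int_{|x|>e^J\|\mu\|}|x|^2\mu(\dif x).
\]

\begin{lem}\label{tail}
There is $\kappa\in[1/K,1]$ with the following property. For every integer $J\ge2/\kappa$ there is a smooth $\varphi\ge0$ on $\mR^d\times(0,\infty)$ such that $\cU(\mu)=\mu(\varphi(\cdot,\|\mu\|))$ satisfies
\[
L\cU(\mu)\le\|\mu\|^2-\tfrac12e^{\kappa J/2}\,{\rm Tail}_J(\mu),\qquad\mu\in\sP_2^*.
\]
Moreover, $|D_x^j\varphi|\le Ke^{\kappa J/2}|x|^{2-j}$ for $j\le2$, and $|r\partial_r\varphi|\le Ke^{\kappa J/2}|x|^2$.
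\end{lem}

\begin{proof}
(i) \emph{The equation with the law frozen at $\delta_0$.} Let $X^x$ solve the SDE with coefficients $b(\cdot,\delta_0),g(\cdot,\delta_0)$ from $x$, and let $P_h$ be its semigroup. Start \eqref{cont} from $(1-\varepsilon)\delta_0+\varepsilon\delta_x$, where $x\ne0$. By (S),
\[
\mE\big[|y(T)|^2\mid y(0)=x\big]\le|x|^2/4 .
\]
As $\varepsilon\to0$, we have $\sup_{t\le T}\|\rho_t\|\to0$. By Gronwall's inequality the conditioned process converges in $L^2$ to $X^x$. Hence $\mE|X^x_T|^2\le|x|^2/4$.

Apply Lemma \ref{super} to this SDE with $s=0$, $\tau=T$ and $F=|x|^2/2$. Put $\psi=4\int_0^T\psi_t\dif t\ge0$. This function is $S_\ell$ applied to $4\int_0^Tw_t\dif t$, so it is smooth off the origin. With $p_t=P_{T-t}F$, the lemma gives
\[
\tfrac14(P_h\psi-\psi)\le\int_0^hP_hp_t\,\dif t-\int_{T-h}^Tp_t\,\dif t+K\ell h|x|^2 .
\]
Divide by $h$ and let $h\to0$. For $x\ne0$ this yields $\frac14A_{\delta_0}\psi\le(\frac18-\frac12+K\ell)|x|^2$. Choosing $\ell=1/(8K)$, we get
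\begin{equation}\label{frozen}
A_{\delta_0}\psi\le-|x|^2,\qquad|D^j\psi|\le K|x|^{2-j}\quad(j\le2).
\end{equation}

(ii) \emph{A slowly increasing weight.} Let $\varphi(x,r)=\psi(x)\,\omega(\log(|x|/r))$, where $\omega\ge0$ is smooth, vanishes on $(-\infty,0]$ and is eventually constant. For $|x|\ge\|\mu\|$ we have $|b|,|g|\le2|x|$ and $|A_\mu\psi-A_{\delta_0}\psi|\le K|x|\|\mu\|$. By \eqref{chain} and \eqref{frozen}, there is $K_1\in[1,K]$ such that
\[
L\cU(\mu)\le\int|x|^2\Big(-\omega+K_1\frac{\|\mu\|}{|x|}\,\omega+K_1(|\omega'|+|\omega''|)\Big)\mu(\dif x),
\]
where $\omega$ and its derivatives are evaluated at $\log(|x|/\|\mu\|)$.

Set $\kappa=1/(12K_1)$. As $J\ge2/\kappa$, there is a smooth nondecreasing $v$ with $|v'|,|v''|\le1$ that equals $0$ on $(-\infty,\log(4K_1)]$ and $J/2$ on $[J,\infty)$. Take $\omega=e^{\kappa v}-1$. Then $K_1(|\omega'|+|\omega''|)\le(\omega+1)/4$, and $K_1\|\mu\|/|x|\le1/4$ wherever $\omega\ne0$. The bracket above is thus at most $\frac34-\frac12e^{\kappa v}$. This proves the estimate for $L\cU$, and the derivative bounds follow from \eqref{frozen}.
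\end{proof}

From now on $s=1$. In the next lemma the dimension grows only linearly in $J$. This will allow the factor $e^{\kappa J/2}$ to dominate the constants it produces.

\begin{lem}\label{approx}
For $0<\eta<1$ and an integer $J\ge1$, there is an integral operator $\Pi$ with a smooth compactly supported kernel such that its range has dimension $n\le C_dJ\eta^{-d}$, $[\Pi F]_2\le C_d[F]_3$, and
\[
\br x^{j-2}|D^j(F-\Pi F)(x)|\le\eta[F]_3\qquad(|x|\le e^J,\ j\le2).
\]
\end{lem}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi_0=\chi$ and $\chi_i(x)=\chi(e^{-i}x)-\chi(e^{1-i}x)$ for $1\le i\le J$. The functions $F_i(x)=e^{-2i}(\chi_iF)(e^ix)$ have $C^3$ norm at most $C_d[F]_3$. They are supported in $\{1/e\le|x|\le2\}$, or in $\{|x|\le2\}$ if $i=0$.

Regard $F_i$ as a function on the torus $[-\pi,\pi]^d$. Convolve it with the tensor Jackson kernel of degree $N$, a nonnegative trigonometric polynomial with integral one and first absolute moment at most $C_d/N$. The error in $C^2$ is at most $C_d[F]_3/N$. Multiply the result by a fixed cutoff that equals one on the above support and is supported in $\{1/3\le|x|\le3\}$, or in $\{|x|\le3\}$ if $i=0$. Undo the scaling, sum over $i$, and call the sum $\Pi F$.

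The supports have bounded overlap, so $[\Pi F-\chi(e^{-J}\cdot)F]_2\le C_d[F]_3/N$. The range has dimension at most $(J+1)(2N+1)^d$. Take $N=\lceil C_d/\eta\rceil$.
\end{proof}

By Auerbach's lemma, the range of $\Pi$ has a basis $\phi_1,\dots,\phi_n$ such that $[\phi_a]_2=1$ and $\max_a|c_a|\le[\sum_ac_a\phi_a]_2$ for all coefficients $c_a$. Let $\bar\mu$ be the image of $\mu$ under $x\mapsto x/\|\mu\|$, and define
\[
\Theta(\mu)=\big(\log\|\mu\|,\bar\mu(\phi_1),\dots,\bar\mu(\phi_n)\big),\qquad G=L\Theta=(G_0,\dots,G_n).
\]
By \eqref{chain}, $G_a(\mu)=\bar\mu(\bar A_\mu\phi_a)$ for $a\ge1$, where
\[
\bar A_\mu\phi(z)=\big(A_\mu[\phi(\cdot/\|\mu\|)]\big)(\|\mu\|z)-G_0(\mu)\,z\cdot\nabla\phi(z).
\]
The drift and diffusion coefficients of $\bar A_\mu$ are bounded by $C\br z$, so $|G_a|\le C$. Put
\[
\sK=\{\mu\in\sP_2^*:\ {\rm Tail}_J(\mu)\le\eta\|\mu\|^2\}.
\]

The vector $\Theta(\mu)$ does not determine its velocity $G(\mu)$. We must therefore consider paths along which the underlying law is exchanged arbitrarily often.

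\begin{defn}
A \emph{chain} of duration $\tau$ is a continuous path $\vartheta=(\vartheta_0,\dots,\vartheta_n):[0,\tau]\to\mR^{n+1}$ for which there are times $0=t_0<\dots<t_N=\tau$ and laws $\mu^1,\dots,\mu^N\in\sK$ with
\[
\vartheta'(t)=G(\mu^i),\qquad|\vartheta(t)-\Theta(\mu^i)|_1<\eta\qquad\text{on }[t_{i-1},t_i].
\]
Here $|\cdot|_1$ is the $\ell^1$ norm. We write $\mu_t=\mu^i$ on $[t_{i-1},t_i)$ and $\mu_\tau=\mu^N$.
\end{defn}

\begin{lem}\label{decay}
There is $\eta\in[1/K,1/20]$, independent of $J$, such that every chain of duration $T$ satisfies $\vartheta_0(T)\le\vartheta_0(0)-\frac13$.
\end{lem}

\begin{proof}
All constants in this proof are independent of $\eta$ and $J$. A dilation of the state space preserves (H1), (S) and $\sK$, and only shifts $\vartheta_0$. We may thus assume $\max_t\|\mu_t\|=1$. Since $|\vartheta_0'|\le4$, we then have $\|\mu_t\|\ge1/K$. Write $A_t=A_{\mu_t}$, and let $P_{t,t'}$ be the transition operators of the SDE with coefficients $b(\cdot,\mu_t),g(\cdot,\mu_t)$. The proof has four parts.

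(i) \emph{The laws $\mu_t$ almost solve the Fokker--Planck equation.} We claim that
\begin{equation}\label{weak}
\Big|\mu_{t'}(F)-\mu_t(F)-\int_t^{t'}\mu_r(A_rF)\dif r\Big|\le K\eta[F]_4,\qquad0\le t\le t'\le T.
\end{equation}
Let $[F]_4\le1$ and $F_t(z)=F(e^{\vartheta_0(t)}z)$. Then $\partial_tF_t=G_0(\mu_t)\,z\cdot\nabla F_t$ and $[F_t]_3+[\partial_tF_t]_3\le K$. Hence $\Pi F_t=\sum_{a\ge1}c_a(t)\phi_a$ with $|c_a|,|c_a'|\le K$. For $I(t)=\sum_{a\ge1}c_a(t)\vartheta_a(t)$, the definition of a chain gives
\[
I(t)=\bar\mu_t(\Pi F_t)+O(K\eta),\qquad
I'(t)=\bar\mu_t\big(\Pi\partial_tF_t+\bar A_{\mu_t}\Pi F_t\big)+O(K\eta).
\]
We may remove $\Pi$ from these expressions at a cost $O(K\eta)$. On $\{|z|\le e^J\}$ this follows from Lemma \ref{approx}. On the complement it follows from the bound on $[\Pi\,\cdot]_2$ and from $\int_{|z|>e^J}\br z^2\dif\bar\mu_t\le2\eta$. The two terms containing $G_0$ then cancel, and we are left with
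\[
I(t)=\mu_t(\tilde F_t)+O(K\eta),\qquad I'(t)=\mu_t(A_t\tilde F_t)+O(K\eta),
\]
where $\tilde F_t(x)=F(e^{\vartheta_0(t)}x/\|\mu_t\|)$. Since $|\vartheta_0(t)-\log\|\mu_t\||<\eta$, we have $[\tilde F_t-F]_2\le K\eta$. Integration in $t$ proves \eqref{weak}.

(ii) \emph{The error over one step.} Let $h=\eta^{1/2}$, $0\le t'-t\le h$ and $\Delta_{t,t'}=\mu_{t'}-\mu_tP_{t,t'}$. By \eqref{weak} and It\^o's formula,
\begin{equation}\label{delta}
\Big|\Delta_{t,t'}(F)-\int_t^{t'}\Delta_{t,r}(A_rF)\dif r\Big|\le Kh^2[F]_4 .
\end{equation}
By (H1), $[A_rF]_1\le C_d[F]_3$. Second moment bounds therefore give $|\Delta_{t,t'}(F)|\le Kh[F]_4$. Apply this to $S_\ell F$ with $\ell=h^{1/5}$. By \eqref{smooth},
\[
|\Delta_{t,t'}(F)|\le K(\ell+h\ell^{-4})[F]_1\le Kh^{1/5}[F]_1 .
\]
Using this bound inside the integral in \eqref{delta}, we obtain
\begin{equation}\label{step}
|\Delta_{t,t'}(F)|\le Kh^{6/5}[F]_4 .
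\end{equation}

(iii) \emph{Summation of the errors.} Let $\nu_t=\mu_0P_{0,t}$. Fix $\tau\le T$ and $F$ with $[F]_1\le1$, and take $\psi_t$ from Lemma \ref{super}. By \eqref{step}, for $0\le t'-t\le h$,
\[
\mu_{t'}(\psi_{t'})\le\mu_t(\psi_t)+K\ell(t'-t)+Kh^{6/5}\ell^{-4}.
\]
Sum over a partition of $[0,\tau]$ into at most $2T/h$ steps, and choose $\ell=h^{1/25}$. This gives
\begin{equation}\label{dual}
\mu_\tau(F)-\nu_\tau(F)\le K(\ell+h^{1/5}\ell^{-4})\le K\eta^{1/50}.
\end{equation}
The homeomorphism $\Phi(x)=|x|x$ satisfies
\[
(\Phi(x)-\Phi(y))\cdot(x-y)\ge\tfrac12(|x|+|y|)|x-y|^2,
\]
and hence $|x-y|^2\le2|\Phi(x)-\Phi(y)|$. If $H$ is $1$-Lipschitz and $H(0)=0$, then $[H\circ\Phi]_1\le2$. By \eqref{dual} and the Kantorovich--Rubinstein duality,
\begin{equation}\label{w2}
W_2^2(\mu_\tau,\nu_\tau)\le2W_1(\mu_\tau\circ\Phi^{-1},\nu_\tau\circ\Phi^{-1})\le K\eta^{1/50},\qquad\tau\le T.
\end{equation}

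(iv) \emph{Comparison with \eqref{cont}.} Let $Z$ solve the SDE with coefficients $b(\cdot,\mu_t),g(\cdot,\mu_t)$ and initial law $\mu_0$, so that $Z_t$ has law $\nu_t$. Let $y$ solve \eqref{cont} with $y(0)=Z_0$ and the same Brownian motion. Then
\[
W_2(\mu_t,\rho_t)\le W_2(\mu_t,\nu_t)+(\mE|Z_t-y(t)|^2)^{1/2}.
\]
Gronwall's inequality and \eqref{w2} give $\mE|Z_T-y(T)|^2\le K\eta^{1/50}$. By (S) and $\|\mu_0\|\ge1/K$,
\[
\|\mu_T\|\le\big(\tfrac12+K\eta^{1/100}\big)\|\mu_0\|.
\]
Take $\eta=(10K)^{-100}$ with this $K\ge1$. Then $\vartheta_0(T)-\vartheta_0(0)\le\log0.6+2\eta<-\frac13$.
\end{proof}

We can now prove the converse theorem.

\begin{thm}\label{upper}
Assume {\rm(H1)} and {\rm(S)}. There is a functional $\cV$ of rank at most $C_de^{CdT}$ such that $\partial_\mu\cV$ and $\partial_y\partial_\mu\cV$ are continuous on $\sP_2^*\times\mR^d$ and, with $\Lambda=e^{C_dT}$,
\begin{gather*}
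\tfrac1{64}\|\mu\|^2\le\cV(\mu)\le\Lambda\|\mu\|^2,\qquad L\cV(\mu)\le-\tfrac14\|\mu\|^2,\\
|\partial_\mu\cV(\mu)(y)|\le\Lambda(\|\mu\|+|y|),\qquad|\partial_y\partial_\mu\cV(\mu)(y)|\le\Lambda .
\end{gather*}
In particular, {\rm(H2)} holds on $\sP_2^*$ with $\lambda_2=1/(32\Lambda^2)$ and $\gamma_1=1/(8\Lambda)$.
\end{thm}

\begin{proof}
Take $\kappa$ from Lemma \ref{tail} and $\eta$ from Lemma \ref{decay}. The integer $J\ge2/\kappa$ is chosen below. For $\xi\in\mR^{n+1}$ define
\[
U_0(\xi)=\sup\Big\{\int_0^\tau e^{2\vartheta_0(t)}\dif t:\ \tau>0,\ \vartheta\text{ is a chain of duration }\tau,\ \vartheta(0)=\xi\Big\},
\]
with $\sup\emptyset=0$. A restriction of a chain is a chain. Lemma \ref{decay} and $|\vartheta_0'|\le4$ therefore give $0\le U_0(\xi)\le Ke^{2\xi_0}$. A sufficiently small translate of a chain is also a chain, so $U_0$ is lower semicontinuous.

Let $\mu\in\sK$, $|\xi-\Theta(\mu)|_1\le\eta/2$ and $h|G(\mu)|_1<\eta/2$. The segment $\xi+tG(\mu)$, $0\le t\le h$, is a chain, and it can be continued by any chain starting at its endpoint. Thus
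\begin{equation}\label{dpp}
U_0(\xi+hG(\mu))\le U_0(\xi)-\int_0^he^{2\xi_0+2tG_0(\mu)}\dif t .
\end{equation}
Let $U$ be the convolution of $U_0$ with a product of one-dimensional mollifiers of radius $\eta/(2n+2)$. Then $U$ is smooth, $0\le U\le Ke^{2\xi_0}$, and $|\partial_aU|\le K(n+1)\eta^{-1}e^{2\xi_0}$. Average \eqref{dpp} against the mollifier and let $h\to0$. Since $L(U\circ\Theta)=\nabla U(\Theta)\cdot G$, this gives the first of the bounds
\[
L(U\circ\Theta)(\mu)\le
\begin{cases}
-\frac12\|\mu\|^2,&\mu\in\sK,\\
K(n+1)^2\eta^{-1}\|\mu\|^2,&\mu\in\sP_2^* .
\end{cases}
\]
The second follows from $|G_a|\le C$. With $\cU$ from Lemma \ref{tail}, put
\[
\cV(\mu)=U(\Theta(\mu))+\tfrac18\,\cU(\mu)+\tfrac1{64}\|\mu\|^2 .
\]
As $L\|\mu\|^2\le8\|\mu\|^2$, we have $L\cV\le-\frac14\|\mu\|^2$ on $\sK$. Outside $\sK$,
\[
L\cV(\mu)\le\Big(K(n+1)^2\eta^{-1}+\frac14-\frac\eta{16}e^{\kappa J/2}\Big)\|\mu\|^2 .
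\]
Recall that $n\le C_dJ\eta^{-d}$ and $\eta,\kappa\ge1/K$. The bracket is thus at most $-\frac14$ once $\kappa J/2\ge2\log J+C_dT$. This holds for $J=\lceil C_d'T/\kappa\rceil$ with $C_d'$ large enough. For this choice, $J\le K$ and $e^{\kappa J/2}\le e^{C_dT}$.

The functional $\cV$ is a function of $\|\mu\|^2$, the integrals $\bar\mu(\phi_a)$, and $\cU(\mu)$. Its rank is therefore at most $n+2\le C_de^{CdT}$. By \eqref{chain}, each component of $\Theta$ satisfies
\[
|\partial_\mu\Theta_a|\le C(\|\mu\|+|y|)\|\mu\|^{-2},\qquad|\partial_y\partial_\mu\Theta_a|\le C_d\|\mu\|^{-2}.
\]
The remaining assertions follow from these bounds, the bounds on $U$ and $\partial_aU$, and Lemma \ref{tail}.
\end{proof}

\begin{rem}
Conversely, such a functional gives $\cV(\rho_t)\le e^{-\gamma_1t}\cV(\rho_0)$, and hence (S) for some $T$. The theorem also applies if one starts from the discretely observed system. Let $f,u,g$ be Lipschitz and vanish at $(0,\delta_0)$. Suppose that the solutions of \eqref{sampled} satisfy $\mE|x(t)|^2\le Me^{-\alpha t}\mE|x(0)|^2$ for all initial laws in $\sP_2$ and all small $\delta$, with fixed $M,\alpha>0$. Gronwall's inequality shows that $x(t)\to y(t)$ in $L^2$ as $\delta\to0$, so (S) holds. Thus (H2) on $\sP_2^*$ is necessary for this uniform form of the conclusion of \cite{WHGY}.
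\end{rem}

\section{Lower bounds for the rank}

In both constructions we find a piece of trajectory whose two ends cannot be distinguished by the given integrals. The starting point is the following observation.

\begin{lem}\label{fibre}
Let $\cV$ have rank at most $k$, and let $\mu_*\in\sP_2^*$. There are $\mu_*$-integrable Borel functions $\varphi_1^*,\dots,\varphi_k^*$ such that $\cV(\mu)=\cV(\mu_*)$ whenever $\mu\in\sP_2^*$ and $\mu(\varphi_j^*)=\mu_*(\varphi_j^*)$ for all $j$.
\end{lem}

\begin{proof}
Take $\varphi_j^*=\varphi_j(\cdot,\theta_1(\mu_*),\dots,\theta_{j-1}(\mu_*))$. Induction on $j$ gives $\theta_j(\mu)=\theta_j(\mu_*)$.
\end{proof}

We also need the Richter--Tchakaloff theorem; see \cite{BT}.

\begin{lem}\label{richter}
Let $F_1,\dots,F_N$ be Borel functions integrable for a probability measure $\nu$ on $\mR^d$, and let $E$ be a Borel set with $\nu(E)=1$. There is a probability measure $\mu$, supported on at most $N+1$ points of $E$, with $\mu(F_j)=\nu(F_j)$ for all $j$.
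\end{lem}

For $0<\varepsilon\le1/100$ put $m(r)=\min\{r,|r-1|+\varepsilon\}$. Then $m(r)\ge\varepsilon r/2$ for all $r\ge0$, and $m(r)\ge r/2$ outside $[1/2,2]$. Integrating separately over $[1/2,2]$ gives
\begin{equation}\label{passage}
\int_{R/4}^{2R}\frac{\dif r}{m(r)}\le C\log(1/\varepsilon)\qquad\text{for all }R>0 .
\end{equation}

\begin{thm}\label{lower}
There are absolute constants $c,T_0>0$ with the following property. For every $d\ge1$ and $T\ge T_0$, there is an equation \eqref{cont} in $\mR^d$ satisfying {\rm(H1)} and {\rm(S)} for which every strict functional has rank at least $e^{cdT}$.
\end{thm}

\begin{proof}
Let $\nu_*=N(0,I/d)$, so that $\|\nu_*\|=1$. With a $d$-dimensional Brownian motion, consider
\begin{equation}\label{ex1}
\dif y(t)=-y(t)\dif t+\sqrt{2/d}\,\big(\|\rho_t\|-h(\rho_t)\big)\dif B(t),
\end{equation}
where
\[
h(\mu)=\min\Big\{\|\mu\|,\ \big|\|\mu\|-1\big|+\big(\varepsilon-\tfrac18W_2(\mu,\nu_*)\big)_+\Big\}.
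\]
This is \eqref{cont} with $f=0$ and $u(x,\mu)=-x$. The coefficients have Lipschitz constant at most $5$. The norm of the law can pass the value $1$ only when the law is close to $\nu_*$.

(i) \emph{Stability.} For $r=\|\rho_t\|>0$, It\^o's formula gives $rr'=-r^2+(r-h)^2$, so $r'\le-h(\rho_t)\le0$. Outside $I=[1-\varepsilon,1+\varepsilon]$ we have $h\ge m(r)/2$. By \eqref{passage}, the time spent by $r$ in $[\|\rho_0\|/2,\|\rho_0\|]\setminus I$ is at most $C\log(1/\varepsilon)$.

Suppose that $r$ first lies in $I$ at time $t_0$. While it stays there, $|r-h-1|\le3\varepsilon$. Couple $y$ with a stationary solution of
\begin{equation}\label{ou}
\dif X=-X\dif t+\sqrt{2/d}\,\dif B
\end{equation}
driven by the same noise. This gives $W_2^2(\rho_t,\nu_*)\le9e^{-2(t-t_0)}+9\varepsilon^2$. After a time $\log(3/\varepsilon)$ in $I$ we thus have $W_2(\rho_t,\nu_*)\le4\varepsilon$, and so $r'\le-\varepsilon/2$. Then $r$ leaves $I$ within four more units of time. Consequently $\|\rho_t\|\le\frac12\|\rho_0\|$ for all $t\ge C\log(1/\varepsilon)$.

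(ii) \emph{The rank.} Let $\cV$ be strict and of rank at most $k$. Take $\varphi_j^*$ from Lemma \ref{fibre} with $\mu_*=\nu_*$. Let $Q_t$ be the semigroup of \eqref{ou}, and put $Q=Q_{\varepsilon^2}$. Since $\nu_*Q=\nu_*$, the functions $Q|\varphi_j^*|$ are $\nu_*$-integrable. Apply Lemma \ref{richter}, on the set where they are all finite, to $|x|^2$, $\varphi_j^*$ and $Q\varphi_j^*$. We obtain a law $\mu$ with at most $2k+2$ atoms such that
\[
\|\mu\|=1,\qquad\cV(\mu)=\cV(\nu_*)=\cV(\mu Q).
\]
For $t\le\varepsilon^2$ we have $\|\mu Q_t\|=1$ and $W_2(\mu Q_t,\mu)\le\sqrt{2t}\le2\varepsilon$.

If $W_2(\mu,\nu_*)\ge10\varepsilon$, it follows that $h(\mu Q_t)=0$ on $[0,\varepsilon^2]$. Then $\mu Q_t$ is the flow of \eqref{ex1} on this interval, which contradicts strictness. Hence $W_2(\mu,\nu_*)<10\varepsilon$. By Markov's inequality, the balls of radius $20\varepsilon$ about the atoms of $\mu$ carry $\nu_*$-mass at least $3/4$. The density of $\nu_*$ is at most $(d/2\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Therefore
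\begin{equation}\label{count}
\tfrac34\le(2k+2)(20\sqrt e\,\varepsilon)^d\le(2k+2)(33\varepsilon)^d .
\end{equation}

Finally, slow time down by the factor $25$ to obtain (H1). This does not change the strict functionals. Condition (S) then holds if $\varepsilon=e^{-c'T}$ with a small absolute constant $c'$, and \eqref{count} gives the assertion for large $T$.
\end{proof}

The diffusion coefficient in \eqref{ex1} depends on the whole law through $W_2$. The next theorem shows that an exponential rank can occur without such dependence.

\begin{thm}\label{three}
There are absolute constants $c,T_0>0$ with the following property. For every $T\ge T_0$ there is an equation \eqref{cont} in $\mR^3$ satisfying {\rm(H1)} and {\rm(S)}, whose coefficients depend on $\mu$ only through the integrals of three fixed Lipschitz functions, and for which every strict functional has rank at least $e^{cT}$.
\end{thm}

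\begin{proof}
Write the state as $(z,w)\in\mathbb C\times\mR$. Let ${\rm sat}(w)=\max\{-1,\min\{w,1\}\}$ and
\[
\zeta=\int z\,\dif\mu,\qquad D=\int{\rm sat}(w)\,\dif\mu,\qquad a=\min\{|D|,({\rm Im}\,\zeta)_+\}-m(|\zeta|).
\]
With a scalar Brownian motion, consider
\begin{equation}\label{ex2}
\dif z=\Big(\zeta-z+{\rm i}\zeta+a\frac{\zeta}{|\zeta|}\Big)\dif t,\qquad\dif w=-w\,\dif t+({\rm Im}\,\zeta)_-\dif B .
\end{equation}
The term $a\zeta/|\zeta|$ is set to zero at $\zeta=0$. Since $|a|\le|\zeta|$, the coefficients have an absolute Lipschitz constant. The mean $\zeta$ rotates with unit angular speed, and $r=|\zeta|$ satisfies $r'=a$. The noise is switched off during half of each revolution.

(i) \emph{Stability.} Let $R=\|\rho_0\|$. The variable $w(t)-e^{-t}w(0)$ is a centered Gaussian, and ${\rm sat}$ is odd and $1$-Lipschitz. Hence $|D(t)|\le e^{-t}R$. It follows that $r'\le e^{-t}R-m(r)$, and in particular $r\le2R$. If $t\ge\log(16/\varepsilon)$ and $r\ge R/4$, then $r'\le-m(r)/2$. By \eqref{passage}, there is $t_1\le C\log(1/\varepsilon)$ such that $r\le R/4$ on $[t_1,\infty)$.

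Moreover, $\mE|z-\zeta|^2\le e^{-2t}R^2$ and $(\mE w^2)'\le-2\mE w^2+r^2$. Therefore, for $t\ge t_1+2$,
\[
\|\rho_t\|^2\le\Big(\frac1{16}+\frac1{32}+3e^{-2(t-t_1)}\Big)R^2\le\frac{R^2}4 .
\]

(ii) \emph{A perturbation that the integrals do not detect.} For $\pi\le t\le2\pi$ let $r_*(t)=1+\varepsilon(e^{2\pi-t}-1)$. It solves $r'=-m(r)$, with $r_*(2\pi)=1$ and $1<r_*(\pi)\le1+23\varepsilon$. Let $Q$ be the Markov kernel
\[
w\mapsto N(e^{-2\pi}w,v_0),\qquad v_0=\int_\pi^{2\pi}e^{-2(2\pi-t)}r_*(t)^2\sin^2t\,\dif t .
\]
Its invariant law $\nu_*$ is a centered Gaussian whose variance lies between two positive absolute constants. Its density is thus at least an absolute constant $c_0>0$ on $[2,3]$.

Let $\cV$ be strict and of rank at most $k$. Take $\varphi_j^*$ from Lemma \ref{fibre} with $\mu_*=\delta_1\otimes\nu_*$, and regard them as functions of $w$ by setting $z=1$. Fix a nonzero $H\in C_c^\infty((0,1))$ with $0\le H\le\frac14$ and $|H''|\le c_0$. For $N=2k+1$ put
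\[
F(w)=N^{-2}\sum_{l=1}^N\alpha_lH\big(N(w-2)-l+1\big).
\]
The $2k$ homogeneous linear equations
\[
\int\varphi_j^*F''\dif w=0,\qquad\int(Q\varphi_j^*)F''\dif w=0\qquad(1\le j\le k)
\]
have a solution with $\max_l|\alpha_l|=1$. For $0\le\lambda\le1$, the measure $\nu^\lambda=\nu_*+\lambda F''\dif w$ is a probability measure. By Lemma \ref{fibre},
\begin{equation}\label{equal}
\cV(\delta_1\otimes\nu^\lambda)=\cV(\mu_*)=\cV(\delta_1\otimes\nu^\lambda Q).
\end{equation}

(iii) \emph{The equation does detect it.} Start \eqref{ex2} from $\delta_1\otimes\nu^\lambda$, so that $z(t)=\zeta(t)=r_\lambda(t)e^{{\rm i}t}$. On $[0,\pi]$ there is no noise, and $w(t)=e^{-t}w(0)$. The symmetry of $\nu_*$ and two integrations by parts give
\[
D(t)=\lambda\int_2^3\min\{e^{-t}w,1\}F''(w)\dif w=-\lambda e^{-t}F(e^t).
\]
Thus $|D|\le\frac18$, and $D$ vanishes outside $[\log2,\log3]$. From $r_\lambda'\ge-|r_\lambda-1|-\varepsilon$ we get $r_\lambda\ge1-23\varepsilon\ge\frac12$ on $[0,\pi]$. Hence $|D(t)|\le r_\lambda(t)\sin t$, and
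\[
r_\lambda'=\lambda e^{-t}|F(e^t)|-m(r_\lambda),\qquad0\le t\le\pi .
\]
In particular $r_0(\pi)<1$. Since $m$ is $1$-Lipschitz, comparison of $r_1$ with $r_0$ gives
\[
r_1(\pi)\ge r_0(\pi)+e^{-\pi}\int_2^3\frac{|F(w)|}{w^2}\dif w\ge1-23\varepsilon+cN^{-3}.
\]

Suppose that $cN^{-3}\ge46\varepsilon$. By continuity there is $\lambda\in[0,1]$ with $r_\lambda(\pi)=r_*(\pi)$. On $[\pi,2\pi]$ we have $({\rm Im}\,\zeta)_+=0$, so $r_\lambda=r_*$ there. The law at time $2\pi$ is then $\delta_1\otimes\nu^\lambda Q$, and \eqref{equal} contradicts strictness. Therefore $(2k+1)^3>c/(46\varepsilon)$. We conclude as in Theorem \ref{lower}, by rescaling time and taking $\varepsilon=e^{-c'T}$.
\end{proof}

In \cite{WHGY}, exponential stability means that $\limsup_{t\to\infty}t^{-1}\log\mE|y(t)|^2<0$. The last example shows that this property cannot replace (S) in Theorem \ref{upper}, even if it holds with one rate for all initial laws.

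\begin{exa}
Let $d=1$, and consider \eqref{ex1} with
\[
h(\mu)=\min\Big\{\|\mu\|,\ \inf_{j\ge1}\Big(\big|\|\mu\|-4^j\big|+\big(1-\tfrac18W_2(\mu,N(0,16^j))\big)_+\Big)\Big\}.
\]
The coefficients are again globally Lipschitz. As before, $\|\rho_t\|$ decreases to a limit $r_\infty$, and $\int_0^\infty h(\rho_t)\dif t<\infty$. The variable $y(t)-e^{-t}y(0)$ is a centered Gaussian with variance
\[
2\int_0^te^{-2(t-s)}\big(\|\rho_s\|-h(\rho_s)\big)^2\dif s\longrightarrow r_\infty^2 .
\]
Thus $\rho_t\to N(0,r_\infty^2)$ in $W_2$, and $h$ must vanish at this limit. But $h$ is positive at every nondegenerate centered Gaussian, so $r_\infty=0$. The noise vanishes once $\|\rho_t\|\le2$. Hence
\[
\lim_{t\to\infty}\frac1t\log\mE|y(t)|^2=-2\qquad\text{for every }\rho_0\in\sP_2^* .
\]

On the other hand, part (ii) of the proof of Theorem \ref{lower} used only that $h(\mu)=0$ when $\|\mu\|=1$ and $W_2(\mu,\nu_*)\ge8\varepsilon$. After dividing the state by $4^j$, this holds here with $\varepsilon=4^{-j}$. By \eqref{count}, a strict functional of rank at most $k$ would satisfy $\frac34\le33(2k+2)4^{-j}$ for all large $j$. This scalar equation therefore has no strict functional of finite rank.
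\end{exa}

\end{document}
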